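# Regret Determines the Memory Needed for Off-policy Learning in Average-reward Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent acts for $T$ steps in an unknown average-reward Markov Decision Process (MDP) with $S$ states and $A$ actions, and incurs expected regret at most $R$. An observer reads the trajectory once, keeps $M$ bits of memory, and must output a good policy. Suppose that the data cover an optimal policy with constant concentrability and that all bias spans are at most $H$. We show that for $SA\lesssim M\lesssim S^2$ the observer's minimax error is
$$\min\left\{\frac RT,\ \sqrt{\frac{SH}{M}\cdot\frac RT}\right\},$$
up to logarithmic factors and an additive statistical term $\widetilde O(\sqrt{SH/T})$. Two consequences follow. First, an observer with $o(S\min\{S,HT/R\})$ bits cannot, in the worst case, beat imitation of the agent by any constant factor. Second, when $\sqrt{SHT}\ll R$ and $SA\le R\le S^2$, the memory needed to reach the statistical rate is $\widetilde\Theta(R)$. The upper bound combines a reference function learned by TD(0) with a uniformly sampled replay buffer. The lower bound holds for an agent that changes its policy only once.

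## 1 Introduction

Reinforcement learning (RL) algorithms are commonly divided by what they store. A *model-based* method keeps an estimate of the transition kernel, which has $S^2A$ entries. A *model-free* method keeps $O(SA)$ numbers. One attraction of the best-known model-free method, Q-learning, is that it is *off-policy*: it converges no matter who chooses the actions, provided that every action keeps being tried (Watkins and Dayan, 1992).

For average-reward MDPs, small memory is known to suffice when the learner collects its own data. Zhang and Xie (2023) gave the first model-free algorithm with $\widetilde O(\sqrt T)$ regret in weakly communicating MDPs, and a model-free algorithm for the simulator setting. The simulator result has since been improved to the minimax rate (Zurek and Chen, 2026).

The online algorithm of Zhang and Xie can discard transitions because it holds a *reference function* whose differences approximate those of the optimal bias $h^*$. The reference is built from value-difference estimators. For a transition $s\to s'$ seen $N(s,s')$ times, their estimator has error of order
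$$\frac{\text{regret of the trajectory}+\mathrm{sp}(h^*)\sqrt T}{N(s,s')}.$$
They apply this bound to the learner's own regret, inside an induction. However, the bound holds whoever selects the actions. It suggests that a trajectory is easy to summarize when its regret is small.

This leads to the question studied here. *If another agent generates the trajectory, does that agent's regret determine how much memory is needed to learn from it?*

**Contributions.** We show that it does. Write $\epsilon_0=R/T$ for the agent's regret per step. The following statements assume constant concentrability and bias spans at most $H$.

- **Upper bounds.** Imitation achieves error $(1+\eta)\epsilon_0+\widetilde O(SH/(\eta T))$ with $SA$ counters (Theorem 1). A polynomial-time algorithm, REPLAY-REF, that also retains about $K$ transitions achieves error $\widetilde O(\sqrt{SH/T}+\sqrt{SH\epsilon_0/K}+SH/K)$ (Theorem 2). The agent may be arbitrary and history-dependent.
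- **Lower bound.** Every observer with $M\le c_\eta S^2$ bits has worst-case error at least $\min\{(1-\eta)\epsilon_0,\ c_\eta\sqrt{SH\epsilon_0/M}\}$ (Theorem 3). Thus imitation is minimax optimal at small memory, including its leading constant.
- **Memory equals regret.** Retaining about $R$ transitions suffices to reach the statistical rate. Unless imitation already reaches that rate, $\widetilde\Omega(\min\{R,S^2\})$ bits are necessary (Corollary 1).

### 1.1 Additional Related Work

**Average-reward RL.** Estimating bias differences from a low-regret trajectory is due to Zhang and Ji (2019). Boone and Zhang (2024) use it in a tractable minimax-optimal algorithm; see Zamir et al. (2026) for later regret bounds. Model-free sample complexity is studied with a simulator by Lee et al. (2025) and Zurek and Chen (2026), and along one trajectory by Lee et al. (2026). These results do not concern data produced by an arbitrary external agent.

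**Offline RL.** Single-policy concentrability is the standard coverage condition (Rashidinejad et al., 2021). Pessimistic model-based methods attain the optimal rates in discounted and episodic problems (Li et al., 2024), and Zurek et al. (2025) treat average reward. Jin et al. (2021) allow adaptively collected data. These methods keep the data or the empirical model. Pessimistic Q-learning needs only a Q-table, but its guarantees assume a fixed behavior policy (Shi et al., 2022; Yan et al., 2023). To our knowledge, no earlier work identifies the memory required when the behavior policy changes, or relates it to regret.

**Table 1.** Results for constant concentrability and bias spans at most $H$.

| Observer | Memory in bits | Worst-case error |
|---|---|---|
| Imitation | $\widetilde O(SA)$ | $(1+\eta)\epsilon_0+\widetilde O(SH/(\eta T))$ |
| REPLAY-REF, $K\ge SH/\epsilon_0$ | $\widetilde O(SA+K)$ | $\widetilde O(\sqrt{SH/T}+\sqrt{SH\epsilon_0/K})$ |
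| REPLAY-REF, $K=R\ge\sqrt{SHT}$ | $\widetilde O(SA+\min\{R,S^2A\})$ | $\widetilde O(\sqrt{SH/T})$ |
| Lower bound | $M\le c_\eta S^2$ | $\min\{(1-\eta)\epsilon_0,\ c_\eta\sqrt{SH\epsilon_0/M}\}$ |

## 2 Preliminaries

Let $(\mathcal S,\mathcal A,P,r)$ be a weakly communicating MDP with unknown kernel $P$ and unknown deterministic rewards $r(s,a)\in[0,1]$. Let $\rho^*$ be the optimal gain and $h^*$ an optimal bias function. A bound $H\ge\max\{1,\mathrm{sp}(h^*)\}$ is known, and we normalize $0\le h^*\le H$. By the optimality equation,
$$\Delta(s,a):=\rho^*+h^*(s)-r(s,a)-P_{s,a}h^*\ge0 .$$

An *agent* chooses $a_t$ by any history-dependent randomized rule, and may know the MDP. It produces a trajectory $(s_t,a_t,r_t,s_{t+1})_{t\le T}$ with regret $\mathrm R(T)=\sum_t(\rho^*-r_t)$. Let $N(s,a)$ be the number of visits to $(s,a)$. An *instance* consists of an MDP, an initial distribution and an agent that satisfy three conditions.

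1. **Bias.** Every stationary policy $\pi$ has a constant gain $\rho^\pi$, and $\rho^\pi+h^\pi=r_\pi+P_\pi h^\pi$ has a solution with $\mathrm{sp}(h^\pi)\le B$. Here $B\ge H$.
2. **Coverage.** There are a deterministic optimal policy $\pi^*$ and a stationary distribution $\mu^*$ of $\pi^*$ such that, with probability at least $1-1/T$, we have $\mu^*(s)\le C\,N(s,\pi^*(s))/T$ for all $s$. Here $C\ge1$.
3. **Regret.** $\mathbb E\,\mathrm R(T)\le R$, where $0\le R\le T$. We set $\epsilon_0=R/T$.

The first condition holds with $B=O(t_{\rm mix})$ under uniform mixing. Some such condition is needed even with unlimited memory, because coverage of $\mu^*$ alone does not suffice in weakly communicating MDPs (Zurek et al., 2025).

An *observer* reads the transitions once, in order, and then outputs a stationary policy $\hat\pi$. It *uses $M$ bits* if it carries at most $M$ bits from one step to the next. It may consult the parameters, the time index and a read-only random string, and its computation is unrestricted. Its *error* is $\mathbb E[\rho^*-\rho^{\hat\pi}]$. When counting the bits used by our algorithms, we assume that rewards have $O(\log T)$ bits.

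**Notation.** We assume $T\ge SH$ in the upper bounds and put $\iota=\ln(8SABT)$. The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides powers of $\iota$. For $f:\mathcal S\to\mathbb R$, let $\nabla_tf=f(s_{t+1})-f(s_t)$.

We write $\mathbb E_t$ for expectation given the past up to and including $(s_t,a_t)$. If $f$ depends on the whole trajectory, $\mathbb E_t\nabla_tf$ and similar expressions are computed with $f$ held fixed. For a distribution $\mu$ on $\mathcal S\times\mathcal A$, draw $(s,a)\sim\mu$ and $s'\sim P_{s,a}$, and define
$$\mathcal D_\mu(f)=\mathbb E[f(s')-f(s)],\qquad \mathcal E_\mu(f)=\mathbb E[(f(s')-f(s))^2].$$
The policy *induced* by $\mu$ is $\pi(a|s)\propto\mu(s,a)$, chosen arbitrarily at states of mass zero.

## 3 Overview of Techniques

**A reference function from TD(0).** We do not need a confidence region for $h^*$. It is enough to have references $h_t$ for which $\sum_t(\nabla_t(h_t-h^*))^2$ is small. We show that clipped average-reward TD(0) (Tsitsiklis and Van Roy, 1999), run without looking at the actions, makes this sum $\widetilde O(H(R+\sqrt{SHT}))$ in expectation. The corresponding bound in Zhang and Xie (2023) has an additional $\mathrm{poly}(S,A)$ factor. Our argument is a pathwise version of the relation between TD and the Dirichlet form (Ollivier, 2018; Liu and Olshevsky, 2021), in which the agent's regret appears as the bias of the updates.

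**Replaying only the residual.** The reference-advantage decomposition (Sidford et al., 2018; Zhang et al., 2020) reads
$$\nabla_th=\nabla_th_t+\nabla_t(h-h_t).$$
The first term can be accumulated exactly. We estimate the second from a replay buffer (Lin, 1992) of about $K$ transitions. For $h=h^*$, its mean square is about $H\epsilon_0$. The sampling error is therefore about $\sqrt{SH\epsilon_0/K}$, which equals $\sqrt{SH/T}$ at $K=R$.

**Planning with a quadratic penalty.** We choose the policy through a Lagrangian in importance weights and value functions, as in Zhan et al. (2022) and Ozdaglar et al. (2023). Our estimate is accurate only for $h$ close to the reference, so we penalize the squared residuals. Lemma 3 shows that this penalty costs only a constant factor: a concave transformation of $h^{\hat\pi}-h^*$ produces a quadratic term that cancels it. This lemma is related to Zhang and Xie's bound on the total variance of a gap between value functions.

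**One change of policy forces memory.** In the lower bound, the agent first shows where certain actions lead. It then switches policy and shows which destinations are valuable. The observer must therefore answer inner-product queries that it learns only after the vectors have gone by, as in one-way lower bounds for Hamming distance (Indyk and Woodruff, 2003; Jayram et al., 2008). The regret budget limits how much value can be hidden in the first phase.

## 4 Main Results on Upper Bounds

### 4.1 The Warm-Up Algorithm

The *imitation* observer maintains $N(s,a)$ and returns the policy induced by $N/T$.

**Theorem 1.** *The imitation observer uses $O(SA\log T)$ bits. On every instance and for every $\eta\in(0,1]$, its error is at most*
$$(1+\eta)\epsilon_0+O\!\left(\frac{SB\iota}{\eta T}\right).$$

The proof is in Appendix B. When $B=H$ and $R\le\sqrt{SHT}$, imitation already has error $\widetilde O(\sqrt{SH/T})$. We therefore turn to larger $R$.

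### 4.2 Refined Algorithm

Fix an integer $1\le K\le T$ and set
$$p=\frac KT,\quad \alpha=\frac16\sqrt{\frac{SH}T},\quad \nu=\frac12\sqrt{\frac S{HT}},\quad \lambda=\min\left\{\frac1{48B},\sqrt{\frac{ST}{HRK}}\right\},\quad \beta=\frac\iota\nu+\frac\iota{\lambda p}.$$

> **Algorithm 1: REPLAY-REF**
>
> 1. Initialize $h_1=0$, $N=Y=0$ and an empty buffer.
> 2. For $t=1,\dots,T$:
>    - Let $d_t=\nabla_th_t$ and $\rho_t=(r_1+\dots+r_t)/t$.
>    - Add $1$ to $N(s_t,a_t)$, and add $r_t+d_t-\nu d_t^2$ to $Y(s_t,a_t)$.
>    - Draw $\xi_t\sim\mathrm{Bernoulli}(p)$ independently. If $\xi_t=1$ and the buffer has fewer than $2K+\iota$ entries, store $(s_t,a_t,s_{t+1},d_t)$.
>    - Set $h_{t+1}(s_t)$ to $h_t(s_t)+\alpha(r_t-\rho_t+d_t)$, clipped to $[0,H]$ and rounded down to a multiple of $T^{-2}$. Leave the other coordinates unchanged.
> 3. Find $\hat w\in\mathcal W$ that maximizes $\min_{h\in[0,3B]^S}\Psi(w,h)$ to within $1/T$.
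> 4. Return the policy induced by $\mu_{\hat w}$.

Here $\mu_w(s,a)=w(s,a)N(s,a)/T$, and $\mathcal W$ is the set of $w\in[0,C]^{S\times A}$ for which $\mu_w$ has total mass one. It contains $w\equiv1$. With $w_t=w(s_t,a_t)$ and the residual $e_t(h)=\nabla_th-d_t$, the objective is
$$\Psi(w,h)=\frac1T\sum_{s,a}w(s,a)\big(Y(s,a)-\beta\big)+\frac1{K}\sum_{t\in\text{buffer}}w_t\big(e_t(h)+\lambda e_t(h)^2\big).$$

### 4.3 Theoretical Guarantee

**Theorem 2.** *Let $R\ge\sqrt{SHT}$. Algorithm 1 uses $\widetilde O(SA+\min\{K,S^2A\})$ bits, and on every instance its error is*
$$O\!\left(C\iota\left(\sqrt{\frac{SH}T}+\sqrt{\frac{SH\epsilon_0}K}+\frac{SB}K\right)\right).$$

The proof is in Appendix C.

**Dependence on the parameters.** The first two terms involve only the span of the optimal bias. The worst-case span $B$ appears only in the last term. The pass over the data needs $B$ only in the logarithmic buffer cap, and it needs neither $R$ nor $C$.

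**Memory efficiency.** The sums of $r_t$, $d_t$ and $d_t^2$ that make up $Y(s,a)$ can be kept exactly in $O(\iota)$ bits. Buffer entries with the same $(s,a,s')$ can be merged, because $\Psi$ uses only their number and the sums of $d_t$ and $d_t^2$. This proves the memory bound.

**Computational efficiency.** Each transition takes $O(1)$ arithmetic and table operations. The function $\Psi$ is linear in $w$ and convex quadratic in $h$. Step 3 can thus be solved by projected gradient ascent-descent with averaging, in time polynomial in $S,A,B,C,T$.

## 5 Main Results on Lower Bounds

**Theorem 3.** *For every $\eta\in(0,1)$ there are constants $c_\eta,C_\eta>0$ with the following property. Suppose that $S\ge5$, $A\ge2$, $B=H\ge1$, $C\ge C_\eta$,*
$$T\ge C_\eta(S+H)\ln T\qquad\text{and}\qquad 4H/\eta\le R\le T/36 .$$
*Then every observer that uses $1\le M\le c_\eta S^2$ bits has, on some instance, error at least*
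$$\min\left\{(1-\eta)\epsilon_0,\ \ c_\eta\sqrt{\frac{SH\epsilon_0}M}\right\}.$$
*The agent in this instance follows one fixed deterministic policy and then another.*

The proof is in Appendix D.

**Optimality of imitation.** Suppose that $M=o(S\min\{S,H/\epsilon_0\})$ and $R\gg SH\iota$. By Theorem 3, no observer can guarantee error $0.99\,\epsilon_0$ once $C$ is a large enough constant. By Theorem 1, imitation guarantees $1.01\,\epsilon_0$. This applies to every observer with $\widetilde O(SA)$ bits when $S$ and $H/\epsilon_0$ are large compared with $A$. The trajectory nevertheless contains enough information for error $\widetilde O(\sqrt{SH/T})$, which can be far smaller.

**Corollary 1.** *Assume the conditions of Theorem 3 with $\eta=1/2$. Let $C$ be a constant and $R\ge\sqrt{SHT}$.*

1. *Error $O(\iota\sqrt{SH/T})$ is achievable with $\widetilde O(SA+\min\{R,S^2A\})$ bits.*
2. *If $\ell\ge1$ and $R>2\ell\sqrt{SHT}$, then error $\ell\sqrt{SH/T}$ requires $\Omega(\min\{R/\ell^2,S^2\})$ bits.*

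*Proof.* For the first claim, take $K=\lceil R\rceil$ in Theorem 2 and note that $SH/R\le\sqrt{SH/T}$. For the second, we have $\epsilon_0/2>\ell\sqrt{SH/T}$. Theorem 3 then forces either $M>c_{1/2}S^2$ or $c_{1/2}^2SH\epsilon_0/M\le\ell^2SH/T$. ∎

For example, take $A=2$, $H=1$, $T=S^2$ and $R=S^{7/4}$. A model-free observer has worst-case error of order $S^{-1/4}$. Error $\widetilde O(S^{-1/2})$ takes $\widetilde\Theta(S^{7/4})$ bits, whereas the model and the data both have size of order $S^2$.

## 6 Conclusions

The regret term in the value-difference bound of Zhang and Xie (2023) reflects a real cost. In the worst case, an observer must remember about one transition for each unit of the agent's regret in order to reach the statistical rate.

Three questions remain open. We have not determined the optimal dependence on $C$. For large $A$, our lower bound does not cover memory between $S^2$ and $S^2A$. Finally, it would be interesting to replace the uniform bias bound $B$ by a coverage condition suited to general weakly communicating MDPs.

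## Appendix A. Technical Lemmas

The first lemma is a standard exponential bound. Part (a) rests on an inequality familiar from Cesa-Bianchi et al. (2007).

**Lemma 1.** *Let $z_t\in[-\frac12,\frac12]$ be determined by the end of step $t$. For every $v>0$, each of the following holds with probability at least $1-e^{-v}$:*
$$\text{(a)}\ \ \sum_t(\mathbb E_tz_t-z_t-z_t^2)\le v,\qquad\text{(b)}\ \ \sum_t(z_t+z_t^2-\mathbb E_tz_t-3\mathbb E_tz_t^2)\le v .$$

*Proof.* For $|z|\le\frac12$ we have $e^{-z-z^2}\le1-z$. Also $e^y\le1+y+\frac34y^2$ for $y\le1$, which gives $e^{z+z^2}\le1+z+3z^2$. Together with $1+y\le e^y$, these show that the exponential of each partial sum is a supermartingale. Apply Markov's inequality. ∎

Write $\Delta_t=\Delta(s_t,a_t)$, $\mathrm{Reg}=\sum_t\Delta_t$ and $\zeta_t=\nabla_th^*-\mathbb E_t\nabla_th^*$. By the definition of $\Delta$,
$$r_t-\rho^*+\nabla_th^*=\zeta_t-\Delta_t. \tag{1}$$

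**Lemma 2.** *On every instance,*
$$\mathbb E\,\mathrm{Reg}\le R+H,\qquad \mathbb E\sum_t(\nabla_th^*)^2\le3HT,\qquad \mathbb E|\rho^*-\rho_t|\le\frac{R+2H+\sqrt{3HT}}t .$$

*Proof.* Summing (1) and taking expectations gives the first bound. For the second, use
$$(\nabla_th^*)^2=\nabla_t\big[(H-h^*)^2\big]+2\big(H-h^*(s_t)\big)\nabla_th^* .$$
The first term telescopes to at most $H^2\le HT$. The second has conditional mean at most $2H$, because $\mathbb E_t\nabla_th^*\le1$.

For the third bound, (1) gives $t(\rho^*-\rho_t)=\sum_{i\le t}(\Delta_i-\zeta_i+\nabla_ih^*)$. We have $0\le\sum_{i\le t}\Delta_i\le\mathrm{Reg}$, and the second bound gives $\mathbb E(\sum_{i\le t}\zeta_i)^2\le3HT$. ∎

The next lemma turns approximate stationarity into a bound on the gain. The distribution $\mu$ is arbitrary.

**Lemma 3.** *Let $\mu$ be a distribution on $\mathcal S\times\mathcal A$ with induced policy $\pi$, and let $\kappa\in(0,\frac12]$. There is $f\in[0,2B]^S$ such that*
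$$(1-\kappa)(\rho^*-\rho^\pi)\le\langle\mu,\Delta\rangle-\mathcal D_\mu(f)-\frac\kappa{4B}\mathcal E_\mu(f).$$

*Proof.* Let $g=h^\pi-h^*$, shifted to lie in $[0,2B]$. Write $\Delta_\pi(s)=\sum_a\pi(a|s)\Delta(s,a)$. Subtracting the two Bellman equations gives
$$g(s)-(P_\pi g)(s)=\rho^*-\rho^\pi-\Delta_\pi(s).$$
Put $\varphi(v)=v-\kappa v^2/(4B)$ and $f=\varphi\circ g$. On $[0,2B]$ we have $1-\kappa\le\varphi'\le1$. Hence $f\in[0,2B]^S$ and $|f(s')-f(s)|\le|g(s')-g(s)|$. Since $\varphi$ is quadratic,
$$f(s)-f(s')=\varphi'(g(s))\big(g(s)-g(s')\big)+\frac\kappa{4B}\big(g(s')-g(s)\big)^2 .$$
Average over $(s,a)\sim\mu$ and $s'\sim P_{s,a}$ to obtain
$$-\mathcal D_\mu(f)\ge\mathbb E_{s\sim\mu}\big[\varphi'(g(s))(\rho^*-\rho^\pi-\Delta_\pi(s))\big]+\frac\kappa{4B}\mathcal E_\mu(f).$$
Both $\rho^*-\rho^\pi$ and $\Delta_\pi$ are nonnegative. The expectation is therefore at least $(1-\kappa)(\rho^*-\rho^\pi)-\langle\mu,\Delta\rangle$. ∎

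## Appendix B. Proof of Theorem 1

Let $\mu=N/T$, $\kappa=\eta/2$ and $\lambda'=\kappa/(12B)$. At most $e^{S\iota}$ functions $f\in[0,2B]^S$ have all their entries in $T^{-1}\mathbb Z$. For each of them, apply Lemma 1(b) with $z_t=\lambda'\nabla_tf$ and $v=2S\iota$. Since $\sum_t\nabla_tf\ge-2B$, with probability at least $1-1/T$ all these functions satisfy
$$-T\mathcal D_\mu(f)-3\lambda'T\mathcal E_\mu(f)\le2B+2S\iota/\lambda' .$$
Rounding an arbitrary $f\in[0,2B]^S$ down to the grid changes each difference by at most $1/T$. It therefore changes the left side by at most $2$. On this event, Lemma 3 gives
$$(1-\kappa)(\rho^*-\rho^{\hat\pi})\le\frac{\mathrm{Reg}+2B+2+24SB\iota/\kappa}T .$$
Take expectations, use Lemma 2, and note that $1/(1-\kappa)\le1+\eta$. The failure event contributes at most $1/T$. ∎

## Appendix C. Proof of Theorem 2

The proof has three steps.

1. We bound the error of the reference function (Section C.1).
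2. We compare $\Psi$ with its population version, uniformly in $w$ and $h$ (Section C.2).
3. We combine these bounds using Lemma 3 (Section C.3).

### C.1 Guarantee on the Reference Function

Let $g_t=h_t-h^*\in[-H,H]^S$ and $Z=\sum_t(\nabla_tg_t)^2$.

**Lemma 4.** $\mathbb EZ=O\big(H\iota(R+\sqrt{SHT})\big)$.

*Proof.* By (1), the TD error $\delta_t=r_t-\rho_t+d_t$ satisfies
$$\delta_t=\zeta_t-\Delta_t+(\rho^*-\rho_t)+\nabla_tg_t. \tag{2}$$
Clipping does not increase the distance to $h^*(s_t)$, and rounding changes the squared distance by at most $2H/T^2$. Thus
$$\|g_{t+1}\|_2^2-\|g_t\|_2^2\le2\alpha g_t(s_t)\delta_t+\alpha^2\delta_t^2+2H/T^2 .$$
Summing over $t$ and using $\|g_1\|_2^2\le SH^2$ yields
$$0\le\frac{3SH^2}\alpha+2\sum_tg_t(s_t)\delta_t+\alpha\sum_t\delta_t^2. \tag{3}$$

For the last term of (2), we have the identity
$$2g_t(s_t)\nabla_tg_t=g_t(s_{t+1})^2-g_t(s_t)^2-(\nabla_tg_t)^2 .$$
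If $s_{t+1}\ne s_t$, then $g_{t+1}(s_{t+1})=g_t(s_{t+1})$. If $s_{t+1}=s_t$, then $d_t=0$ and $|\delta_t|\le1$. In both cases $g_t(s_{t+1})^2\le g_{t+1}(s_{t+1})^2+2H(\alpha+T^{-2})$. The sum now telescopes:
$$2\sum_tg_t(s_t)\nabla_tg_t\le3H^2+2\alpha HT-Z. \tag{4}$$

Next, $\mathbb E[g_t(s_t)\zeta_t]=0$ and $\delta_t^2\le3\big(1+(\nabla_th^*)^2+(\nabla_tg_t)^2\big)$. Substitute these facts, (2) and (4) into (3). Using $\mathbb E\sum_t(\nabla_th^*)^2\le3HT$, we get
$$(1-3\alpha)\,\mathbb EZ\le\frac{3SH^2}\alpha+3H^2+14\alpha HT+2H\,\mathbb E\,\mathrm{Reg}+2H\sum_t\mathbb E|\rho^*-\rho_t| .$$
Since $3\alpha\le\frac12$, the claim follows from Lemma 2 and the choice of $\alpha$. ∎

### C.2 Guarantee on the Objective

The buffer cap is reached with probability at most $e^{(e-1)K-2K-\iota}\le1/T$. Until the final step, we analyze the algorithm without the cap. Define
$$\mathcal L(w,h)=\langle\mu_w,r\rangle+\mathcal D_{\mu_w}(h)=\frac1T\sum_tw_t\big(r_t+\mathbb E_td_t+\mathbb E_te_t(h)\big).$$

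**Lemma 5.** *With probability at least $1-1/T$, for all $w\in\mathcal W$ and $h\in[0,3B]^S$,*
$$T\Psi(w,h)\le T\mathcal L(w,h)+3\lambda\sum_tw_t\,\mathbb E_te_t(h)^2+3CS\beta, \tag{5}$$
$$T\Psi(w,h)\ge T\mathcal L(w,h)-2\nu\sum_tw_td_t^2-2\beta\|w\|_1-3CS\beta. \tag{6}$$

*Proof.* For $U\subseteq\mathcal S\times\mathcal A$, write $t\in U$ when $(s_t,a_t)\in U$.

*The reference part.* For each singleton $U$, apply Lemma 1(a) to $z_t=\pm\nu\,\mathbb I[t\in U]\,d_t$ with $v=\iota$. This is allowed because $\nu H\le\frac12$. Except with probability $2SAe^{-\iota}\le1/(4T)$, all singletons satisfy
$$\Big|\sum_{t\in U}(d_t-\mathbb E_td_t)\Big|\le\nu\sum_{t\in U}d_t^2+\frac\iota\nu. \tag{7}$$

*The residual part.* Fix any set $U$ and any $h\in[0,3B]^S$ with entries in $T^{-1}\mathbb Z$. Abbreviate $e_t=e_t(h)$ and $\hat e_t=\xi_t(e_t+\lambda e_t^2)/p$, and let $z_t=\lambda\,\mathbb I[t\in U]\,\xi_te_t$. Since $|e_t|\le4B$, we have $|z_t|\le\frac1{12}$. For $t\in U$,
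$$z_t+z_t^2=\lambda p\,\hat e_t,\qquad\mathbb E_tz_t=\lambda p\,\mathbb E_te_t,\qquad\mathbb E_tz_t^2=\lambda^2p\,\mathbb E_te_t^2 .$$
Apply both parts of Lemma 1 with $v=(|U|+2S)\iota$. There are at most $e^{S\iota}$ grid points, and $\sum_Ue^{-|U|\iota}=(1+e^{-\iota})^{SA}\le e$. The total failure probability is therefore at most $2e\cdot e^{-S\iota}\le3/(4T)$.

Rounding a general $h$ down to the grid changes each sum below by at most $3/p\le S\iota/(\lambda p)$. Hence, for all $U$ and all $h$,
$$\max\Big\{\sum_{t\in U}(\mathbb E_te_t-\hat e_t),\ \sum_{t\in U}(\hat e_t-\mathbb E_te_t-3\lambda\mathbb E_te_t^2)\Big\}\le\frac{(|U|+3S)\iota}{\lambda p}.$$
Take $U=\{(s,a):w(s,a)>y\}$ and integrate over $y\in[0,C]$. This bounds both sums, now weighted by $w_t$, by $(\|w\|_1+3CS)\iota/(\lambda p)$.

Finally,
$$T(\Psi-\mathcal L)=\sum_tw_t(d_t-\mathbb E_td_t-\nu d_t^2)+\sum_tw_t(\hat e_t-\mathbb E_te_t)-\beta\|w\|_1 .$$
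Multiply (7) by $w(s,a)$, sum over pairs, and add the weighted residual bounds. By the definition of $\beta$, this gives (5) and (6). ∎

### C.3 Establishing the Final Bound

Assume that the event of Lemma 5 and the coverage event both hold.

*The optimal policy has a large objective.* Set $w^*(s,\pi^*(s))=T\mu^*(s)/N(s,\pi^*(s))$ when $\mu^*(s)>0$, and set all other entries to zero. Then $w^*\in\mathcal W$ and $\|w^*\|_1\le CS$. Stationarity gives $\mathcal L(w^*,h)=\rho^*$ for every $h$. By (6) and the choice of $\hat w$,
$$\min_h\Psi(\hat w,h)\ge\rho^*-\frac CT\Big(2\nu\sum_td_t^2+5S\beta\Big)-\frac1T. \tag{8}$$

*A large objective implies a large gain.* Apply Lemma 3 with $\mu=\mu_{\hat w}$ and $\kappa=\frac12$, and let $h=h^*+f\in[0,3B]^S$. Then
$$\mathcal L(\hat w,h)=\rho^*-\langle\mu,\Delta\rangle+\mathcal D_\mu(f),\qquad e_t(h)=\nabla_tf-\nabla_tg_t .$$
Put $Z'=\sum_t\mathbb E_t(\nabla_tg_t)^2$, so that $\mathbb EZ'=\mathbb EZ$. We have $\sum_t\hat w_t\mathbb E_te_t(h)^2\le2T\mathcal E_\mu(f)+2CZ'$. Since $6\lambda\le1/(8B)$, inequality (5) and Lemma 3 give
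$$\Psi(\hat w,h)\le\rho^*-\frac12(\rho^*-\rho^{\hat\pi})+\frac CT\big(6\lambda Z'+3S\beta\big). \tag{9}$$

Combine (8) and (9) and take expectations. The failures of Lemma 5, of coverage and of the buffer cap contribute at most $3/T$ together. Thus
$$\mathbb E[\rho^*-\rho^{\hat\pi}]\le\frac{2C}T\Big(6\lambda\,\mathbb EZ+2\nu\,\mathbb E\sum_td_t^2+8S\beta\Big)+\frac5T .$$
As $\sqrt{SHT}\le R\le T$, Lemmas 2 and 4 give $\mathbb EZ=O(HR\iota)$ and $\mathbb E\sum_td_t^2\le6HT+2\mathbb EZ=O(HT\iota)$. The expression in parentheses is therefore
$$O(\iota)\Big(\lambda HR+\frac{ST}{\lambda K}+\nu HT+\frac S\nu\Big)=O(\iota)\Big(\sqrt{\frac{SHRT}K}+\frac{SBT}K+\sqrt{SHT}\Big).$$
This proves the theorem. ∎

## Appendix D. Proof of Theorem 3

We construct a family of instances, verify the bias and coverage conditions, and bound what the observer can remember. We then choose the parameters to meet the regret budget.

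Set
$$n=\lfloor S/5\rfloor,\qquad\theta=\eta/8,\qquad m=\lceil2M/(\theta^2n)\rceil .$$
For $c_\eta$ small enough, $m\le n$. An integer $u$ and a payoff $G$ will be chosen in Section D.4, subject to
$$1\le u\le m,\qquad0<G\le\min\{H/2,\ m/(2u)\}. \tag{10}$$
Let $L=\max\{G,1\}$. Then $L\le H$ and $uL/m\le1$.

### D.1 The Instances

Draw $x\in\{\pm1\}^{n\times m}$ uniformly, with rows $x_i$. Independently, draw $y\in\{-1,0,1\}^m$ uniformly among the vectors with exactly $u$ nonzero entries.

The MDP has *left* states $(i,\sigma)\in[n]\times\{\pm1\}$, *right* states $(j,\tau)\in[m]\times\{\pm1\}$, and a state $s_+$. To *restart* means to move to a uniformly random left state. The trajectory begins with a restart, and a *cycle* is the period between two restarts.

- At a left state $(i,\sigma)$, action 0 leads to a uniformly random right state. Action 1 leads to $(j,\sigma x_{ij})$ with $j$ uniform in $[m]$.
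- At a right state $(j,\tau)$, action 0 restarts. Action 1 leads to $s_+$ if $\tau=y_j$, and otherwise restarts.
- At $s_+$, every action earns $G/L$. The process restarts with probability $1/L$ and otherwise stays.

All other rewards are zero. Further actions copy action 0, and further states simply restart. The MDP is weakly communicating.

Let $T_1=2\lfloor\eta T/56\rfloor$. During the first $T_1$ steps, the agent plays action 1 at left states and action 0 elsewhere. Afterwards it plays action 0 at left states and action 1 elsewhere.

### D.2 Gain, Bias and Coverage

If a stationary policy reaches $s_+$ with probability $q$ per cycle, then $q\le u/m$ and its gain is
$$\Gamma(q)=\frac{qG}{2+qL}\le\frac14 .$$
On $[0,u/m]$, the function $\Gamma$ is concave and satisfies $2G/9\le\Gamma'\le G/2$.

Put $q_0=u/(2m)$. For a policy $\pi$, let $b_i=\pi(1|i,+)-\pi(1|i,-)\in[-1,1]$. Action 1 at $(i,\sigma)$ reaches a right state with $\tau=y_j$ with probability $(u+\sigma\langle x_i,y\rangle)/(2m)$. Therefore
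$$q\le\bar q(\pi):=q_0+\frac1{4mn}\sum_ib_i\langle x_i,y\rangle\le q^*:=q_0+\frac1{4mn}\sum_i|\langle x_i,y\rangle|. \tag{11}$$
Let $\pi^*$ play action 1 at right states, at $s_+$, and at the left states with $\sigma\langle x_i,y\rangle>0$, and action 0 elsewhere. It attains equality throughout (11), so $\rho^*=\Gamma(q^*)$.

**Bias.** For a policy with gain $\rho$, let $h(s)$ be the expected sum of $r-\rho$ from $s$ until the next restart. Its average over left states is $-2\rho+q(G-\rho L)=0$, so $h$ solves the Bellman equation of that policy. We have $h(s_+)=G-\rho L\in[0,G]$, and every other value lies in $[-2\rho,h(s_+)]$. Thus $\mathrm{sp}(h)\le G+\frac12\le H$. The policy $\pi^*$ is greedy for its own $h$, so this bound also applies to $h^*$.

**Coverage.** The stationary distribution $\mu^*$ gives mass at most $1/(4n)$ to each left state, at most $1/(2m)$ to each right state, and at most $q_0L$ to $s_+$.

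Extend the second phase indefinitely and consider its first $k=\lfloor T/8\rfloor$ cycles, which are independent. Let $X$ be the time spent at $s_+$ in one cycle. A geometric variable $W$ with mean $L$ satisfies $\mathbb Ee^{W/(2L)}\le2$ and $\Pr(W\ge L/2)\ge\frac12$. Hence
$$\mathbb Ee^{X/(2L)}\le1+q_0\le e^{1/(2L)},\qquad\Pr(X\ge L/2)\ge q_0/2 .$$
By the first inequality, these $k$ cycles take at most $4k\le T-T_1$ steps, except with probability $e^{-k/(2L)}$.

Each of the following counts is binomial with mean $\Omega(\eta T/S)$:

- the visits to a given left state in the first phase, with mean $T_1/(4n)$;
- the visits to a given left or right state in the $k$ cycles, with mean $k/(2n)$ or $k/(2m)$;
- the number of these cycles with $X\ge L/2$, with mean at least $kq_0/2$.

Take $C_\eta$ large. By Chernoff's bound and $T\ge C_\eta(S+H)\ln T$, with probability at least $1-1/T$ the $k$ cycles finish in time and every count is at least half its mean. In particular, $N(s_+,1)\ge kq_0L/8$. Comparing these counts with $\mu^*$ proves coverage with a coefficient $O(1/\eta)$, for every $(x,y)$.

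### D.3 What the Observer Remembers

**Lemma 6.** *The output $\hat\pi$ satisfies $\mathbb E[\bar q(\hat\pi)]\le q_0+\theta\sqrt u/(4m)$, where the expectation includes the draw of $(x,y)$.*

*Proof.* Let $\omega$ consist of the observer's random string and the state $s_{T_1+1}$. Since $T_1$ is even, this state comes from a restart, so $\omega$ is independent of $(x,y)$. Let $\mathfrak m$ be the memory after step $T_1$, and let $\bar x=\mathbb E[x\mid\mathfrak m,\omega]$.

Pinsker's inequality and the independence of the entries of $x$ give
$$\sum_{i,j}\mathbb E\bar x_{ij}^2\le2\sum_{i,j}I(x_{ij};\mathfrak m,\omega)\le2I(x;\mathfrak m,\omega)=2I(x;\mathfrak m\mid\omega)\le2M .$$

The first phase does not involve $y$, and the second does not involve $x$. Consequently $y$ is independent of $(x,\mathfrak m,\omega)$, and $(y,\hat\pi)$ is conditionally independent of $x$ given $(\mathfrak m,\omega)$. Since $\mathbb E\,yy^\top$ is $u/m$ times the identity,
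$$\mathbb E\big[b_i\langle x_i,y\rangle\big]=\mathbb E\big[b_i\langle\bar x_i,y\rangle\big]\le\sqrt{\mathbb E\langle\bar x_i,y\rangle^2}=\sqrt{\tfrac um\,\mathbb E\|\bar x_i\|_2^2}.$$
By Cauchy–Schwarz, the average over $i$ is at most $\sqrt{2uM/(mn)}\le\theta\sqrt u$. Substitute this into (11). ∎

### D.4 Choosing the Parameters

**Case 1: $m\le H/(36\epsilon_0)$.** Take $u=1$. Then $q^*-q_0=1/(4m)$ for every $(x,y)$. Since $\epsilon_0\le1/36$, every $G\in(0,18m\epsilon_0]$ satisfies (10).

The loss $\gamma(G)=\Gamma(q^*)-\Gamma(q_0)$ is continuous in $G$, tends to zero as $G\to0$, and is at least $G/(18m)$. We can therefore choose $G$ in this interval with $\gamma(G)=(1-\eta/2)\epsilon_0$.

We have $\rho^*\le q^*G/2\le7\epsilon_0$. The agent's second policy has gain $\Gamma(q_0)$ and bias span at most $H$. Hence
$$\mathbb E\,\mathrm R(T)\le7\epsilon_0T_1+T\gamma(G)+H\le\frac{\eta R}4+\Big(1-\frac\eta2\Big)R+\frac{\eta R}4=R .$$
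By (11), concavity of $\Gamma$ and Lemma 6,
$$\mathbb E\rho^{\hat\pi}\le\Gamma(q_0)+\frac G2\cdot\frac\theta{4m}\le\Gamma(q_0)+\frac94\theta\epsilon_0 .$$
The average error is thus at least $(1-\eta/2-9\eta/32)\epsilon_0\ge(1-\eta)\epsilon_0$.

**Case 2: $m>H/(36\epsilon_0)$.** Take $u=\lceil2\epsilon_0m/H\rceil$ and $G=\epsilon_0m/u$. Then (10) holds and $u\le36\epsilon_0m/H$. Rewards are nonnegative and $\rho^*\le uG/(2m)\le\epsilon_0$, so $\mathrm R(T)\le R$.

Each $\langle x_i,y\rangle$ is a sum of $u$ independent signs. Its second moment is $u$ and its fourth moment is at most $3u^2$, so Hölder's inequality gives $\mathbb E|\langle x_i,y\rangle|\ge\sqrt{u/3}$. By (11) and Lemma 6, the average error is at least
$$\frac{2G}9\,\mathbb E\big[q^*-\bar q(\hat\pi)\big]\ge\frac{G\sqrt u}{18m}\Big(\frac1{\sqrt3}-\theta\Big)\ge\frac{\epsilon_0}{40\sqrt u}\ge\frac1{240}\sqrt{\frac{H\epsilon_0}m}.$$
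In this case $m\ge2$, so $m\le4M/(\theta^2n)$. As $n\ge S/10$, the last expression is at least $c_\eta\sqrt{SH\epsilon_0/M}$ for $c_\eta$ small enough.

In both cases every pair $(x,y)$ defines an instance, and some pair has error at least the average. This proves Theorem 3. ∎
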